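\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\os}{\bar{s}}

\title{Coordinating Imitators and Best-Responders on Trees:\\ Equilibration with Self-Comparison, PSPACE-Completeness without It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed populations of \emph{imitators} and \emph{best-responders} who play two-strategy coordination games and update one at a time are known to equilibrate on sparse trees. We study arbitrary trees, with opponent-coordination payoffs that may differ across agents. The outcome depends on whether an imitator includes its own utility when looking for the highest earner. If all imitators do, we prove that every tree equilibrates, from every initial state and under every persistent activation sequence. Acyclicity cannot be dropped: to any graph with a cycle one can attach trees so that some such population fluctuates forever. If the imitators compare their neighbors only, as in the sparse-tree result, then deciding equilibration is PSPACE-complete on trees of radius three. Two imitators of this kind are enough. With self-comparing imitators only, the problem is PSPACE-complete on networks formed by a tree and two additional edges.
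\end{abstract}

\emph{Keywords.} Decision making, best-response, imitation, coordination game, convergence, computational complexity.

\section{Introduction}
Evolutionary game theory describes the spread of a technology or a convention through the repeated decisions of networked agents \cite{survey}. Two update rules are studied most. A \emph{best-responder} takes the strategy that pays most against the current strategies of its neighbors, and an \emph{imitator} takes the strategy of the highest earner that it observes. A basic question is whether the agents eventually stop switching, whatever the order in which they update.

For coordination games, the answer is positive on every network if all agents are best-responders \cite{pnas} or all are imitators \cite{lower}. The two results rest on different potential functions, and neither covers a mixture of the rules. Mixtures were analyzed for anti-coordination games in \cite{le}. For coordination games, Sakhaei, Maleki and Ramazi \cite{sakhaei} proved that they equilibrate almost surely under random activation. Hasheminejad and Ramazi \cite{source} considered arbitrary persistent activation sequences and established equilibration on linear graphs, rings and \emph{sparse trees}, in which agents with more than two neighbors are at distance at least three from each other. They asked what happens on dense trees and general graphs.

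This literature contains two versions of imitation. An \emph{inclusive} imitator compares its neighbors and itself. This is the version in \cite{sakhaei}, and the one for which populations of imitators are known to equilibrate (see \cite[Section IV-B]{sakhaei}). An \emph{exclusive} imitator compares its neighbors only, which is the version in \cite{source}.

We answer the question on trees for both versions. With inclusive imitators, every tree equilibrates. Next, we show that a single cycle of any length can sustain fluctuations once suitable trees are attached to it. So forests are exactly the graphs on which equilibration is guaranteed whatever trees are attached. Finally, we prove that with exclusive imitators, deciding equilibration on a tree is PSPACE-complete. Unless $\mathrm{NP}=\mathrm{PSPACE}$, the equilibrating tree populations in the model of \cite{source} therefore cannot be characterized by potential functions, or any other certificates, that are verifiable in polynomial time. The same holds for inclusive imitators when two edges are added to the tree. The hardness results use heterogeneous payoffs and one agent of large degree.

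Convergence was known to be PSPACE-complete for asynchronous agents whose rules are arbitrary Boolean circuits \cite{jaggard} and for synchronous majority dynamics on directed networks \cite{chistikov}. In our setting the rules are fixed and the network is undirected and acyclic, or nearly so. Thus, a computation cannot be wired into the network, and we pass it through the utility of a single agent instead.

\section{Model}\label{sec_model}
We use the setting of \cite{source}. The agents $\N=\{1,\ldots,n\}$ are the nodes of an undirected network $\G$, and agent $i$ has a set $\N_i$ of $d_i\geq1$ neighbors. The \emph{state} $x\in\{\A,\B\}^n$ lists their strategies. The strategy other than $s$ is denoted by $\os$, and two agents \emph{agree} if they play the same strategy. Agent $i$ earns $R_i$, $S_i$, $T_i$ or $P_i$ against a neighbor when the two play $(\A,\A)$, $(\A,\B)$, $(\B,\A)$ or $(\B,\B)$, respectively. The payoffs satisfy the \emph{opponent-coordination} condition
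\begin{equation}\label{eq_payoff}
\min\{R_i,P_i\}>\max\{S_i,T_i\}.
\end{equation}
The \emph{utility} $u_i$ is the sum of these payoffs. So if agent $i$ plays $s$ and $k$ neighbors agree with it, then $u_i=\phi_i^s(k)$, where
\[
\phi_i^\A(k)=kR_i+(d_i-k)S_i,\qquad \phi_i^\B(k)=kP_i+(d_i-k)T_i .
\]
Both functions are increasing, and \eqref{eq_payoff} is equivalent to
\begin{equation}\label{eq_phi}
\min\{\phi_i^\A(d_i),\phi_i^\B(d_i)\}>\max\{\phi_i^\A(0),\phi_i^\B(0)\}.
\end{equation}
Conversely, any two affine functions satisfying \eqref{eq_phi} determine payoffs satisfying \eqref{eq_payoff}. We specify the agents in our constructions by such functions, and write $\phi$ when the two coincide.

At each time $t=0,1,\ldots$, one agent is active. Suppose that it is agent $i$, playing $s$ with $k$ agreeing neighbors. If $i$ is a \emph{best-responder}, it switches exactly when
\begin{equation}\label{eq_br}
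\phi_i^{\os}(d_i-k)>\phi_i^s(k).
\end{equation}
If $i$ is an \emph{imitator}, it switches exactly when some neighbor $y$ playing $\os$ satisfies
\begin{equation}\label{eq_im}
u_y>u_j\quad\text{for all } j\in\mathcal{M}_i \text{ playing } s,
\end{equation}
where $\mathcal{M}_i=\N_i\cup\{i\}$ for an \emph{inclusive} imitator and $\mathcal{M}_i=\N_i$ for an \emph{exclusive} one. We call a highest-earning such $y$ the \emph{model} of the switch. Ties never cause a switch. For a switch at time $t$, all strategies and utilities refer to the state $x(t)$ just before the switch.

\begin{remark}\label{rem_rules}
By \eqref{eq_br}, a best-responder has more $s$-playing neighbors whenever it adopts $s$ than whenever it abandons $s$. It follows the majority of its neighbors if $\phi^\A=\phi^\B$, and it copies its neighbor if it is a leaf. By \eqref{eq_im}, every switch that an inclusive imitator would make is also made by an exclusive one.
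\end{remark}

A \emph{population} is a network together with the payoffs and update rules of its agents. An agent is \emph{satisfied} if it would not switch when activated, and an \emph{equilibrium} is a state where all agents are satisfied. An activation sequence is \emph{persistent} if it contains every agent infinitely often. Under such a sequence, the population reaches an equilibrium, or \emph{equilibrates}, if and only if the number of switches is finite.

\section{Equilibration results}
Our first result needs no condition on the shape of the tree.

\begin{theorem}[Trees]\label{th_tree}
Consider a population of best-responders and inclusive imitators on a forest. From every initial state and under every activation sequence, only finitely many switches occur. Hence, the population equilibrates under every persistent activation sequence.
\end{theorem}

In particular, a potential function exists: the largest number of switches that can still occur decreases at every switch. The second result is a converse. To \emph{attach} a tree to a graph is to connect the two by one edge.

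\begin{theorem}[Cycles]\label{th_cycle}
To every graph that contains a cycle, trees can be attached so that some population of best-responders and inclusive imitators on the resulting network fails to equilibrate from some initial state under some persistent activation sequence.
\end{theorem}

For the third result, let \textsc{Equilibration} be the problem of deciding whether a given population with rational payoffs equilibrates from every initial state under every persistent activation sequence.

\begin{theorem}[Complexity]\label{th_hard}
\textsc{Equilibration} is PSPACE-complete in each of the following cases:
\begin{enumerate}[label=(\alph*),nosep]
\item the network is a tree of radius three, and all imitators, or only two of them, are exclusive;
\item the network is a tree with two additional edges, and all imitators are inclusive.
\end{enumerate}
The same holds if the initial state is prescribed as part of the input.
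\end{theorem}

As in \cite[Lemma 3.4]{source}, it suffices to study periodic behavior. A \emph{fluctuation} is a trajectory with at least one switch in which the states and the active agents are periodic in time. We extend it to all $t\in\mathbb{Z}$, and call it \emph{persistent} if every agent is activated. If a trajectory has infinitely many switches, then some state recurs with a switch in between, and repeating this segment gives a fluctuation. If the activation sequence is persistent, the segment can be chosen to activate every agent. An agent is \emph{mobile} in a fluctuation if it switches, and \emph{frozen} otherwise.

\subsection{Trees}
Fix a fluctuation of best-responders and inclusive imitators on a tree. Root the tree arbitrarily, and let $\T_j$ consist of agent $j$ and its descendants. A switching agent \emph{leaves} the neighbors that agreed with it and \emph{joins} the others. The \emph{height} of an imitator's switch is the utility of its model. By \eqref{eq_im}, the height exceeds the utility of the imitator and that of every neighbor that it leaves.

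Like the arguments for imitators in \cite{lower} and for starlike networks in \cite{source}, the proof examines a moment when a utility is extremal. The difficulty is that a best-responder may leave a neighbor however much that neighbor earns. We handle this by propagating the following property from the leaves to the root.

\begin{definition}[Loyal child]
A child $j$ of agent $h$ is \emph{loyal} if for every time $t$ when $j$ leaves $h$, there is a time $t'$ when $j$ joins $h$ and $u_h(t')>u_h(t)$.
\end{definition}

A mobile loyal child joins its parent at some time. For an agent $h$ with such a child, let $\lambda_h$ be the largest utility of $h$ at a time when one of its children joins it. The next lemma uses the fact that $h$ has at most one neighbor other than its children.

\begin{lemma}\label{lem_lock}
If all children of $h$ are loyal and one of them is mobile, then $h$ is an imitator and makes a switch of height greater than $\lambda_h$.
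\end{lemma}
\begin{proof}
By loyalty, no child leaves $h$ while $u_h\geq\lambda_h$. Let a child join $h$ at a time $t_0$ with $u_h(t_0)=\lambda_h$. Let $s=x_h(t_0)$, and let $c$ be the number of children playing $s$ at $t_0$. At most $c+1$ neighbors agree with $h$ at $t_0$, so $\lambda_h\leq\phi_h^s(c+1)$.

Call a state \emph{locked} if $h$ and at least $c+1$ of its children play $s$. In a locked state $u_h\geq\lambda_h$, so no child leaves $h$, and the state remains locked until $h$ switches. The state is locked at $t_0+1$ but not at $t_0$. By periodicity, $h$ switches in a locked state. If $h$ is an imitator, the height of this switch exceeds $u_h\geq\lambda_h$.

Suppose that $h$ is a best-responder. It abandons $s$ at a time when at least $c+1$ neighbors play $s$. By Remark~\ref{rem_rules}, it adopts $s$ only when at least $c+2$ neighbors, and hence at least $c+1$ children, play $s$. So every adoption of $s$ produces a locked state. Since $h$ is mobile, the state is then locked whenever $h$ plays $s$. This is false at $t_0$.
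\end{proof}

\begin{lemma}\label{lem_br}
A best-responder whose children are all loyal never leaves its parent.
\end{lemma}
\begin{proof}
Its children are frozen by Lemma~\ref{lem_lock}. If it is mobile, then by Remark~\ref{rem_rules} its parent must play $s$ whenever it adopts $s$.
\end{proof}

\begin{lemma}\label{lem_top}
Suppose that all descendants of $j$ are loyal. Then a switch of maximum height among the switches of the imitators in $\T_j$ has its model outside $\T_j$.
\end{lemma}
\begin{proof}
Let agent $v$ make such a switch at time $t_0$, with height $H$ and model $y$. Assume on the contrary that $y\in\T_j$. We find a switch of an imitator in $\T_j$ with height greater than $H$.

If $y$ is the parent of $v$, then $\lambda_y\geq H$, and Lemma~\ref{lem_lock} provides the switch. So let $y$ be a child of $v$. Let $t_1>t_0$ be the first time when $y$ switches or a neighbor leaves $y$. This time exists because $v$ switches again. At $t_1$, agent $v$ still agrees with $y$, and $u_y\geq H$.

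\emph{Case 1. Agent $v$ leaves $y$.} The height of this switch exceeds $u_y\geq H$.

\emph{Case 2. A child of $y$ leaves $y$.} Loyalty gives $\lambda_y>H$, and Lemma~\ref{lem_lock} applies.

\emph{Case 3. Agent $y$ switches.} Then $y$ leaves its parent $v$, so it is an imitator by Lemma~\ref{lem_br}. The height of its switch exceeds $u_y\geq H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_tree}]
Assume the contrary. Then some tree of the forest admits a fluctuation. We show by induction from the leaves that every agent other than the root is loyal. Let $j$ have parent $h$ and only loyal descendants. If $j$ is a best-responder, it is loyal by Lemma~\ref{lem_br}. Let $j$ be an imitator that leaves $h$ at time $t$. Then the maximum height $H$ of a switch in $\T_j$ exceeds $u_h(t)$. By Lemma~\ref{lem_top}, a switch of height $H$ has its model outside $\T_j$, so it is a switch of $j$ with model $h$. Thus $j$ joins $h$ at a time when $u_h=H>u_h(t)$, and $j$ is loyal.

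Lemma~\ref{lem_top}, applied to the root, now shows that no imitator is mobile. By Lemma~\ref{lem_lock}, no agent has a mobile child. So the root is the only mobile agent, which contradicts Lemma~\ref{lem_undo} in the Appendix.
\end{proof}

\subsection{Networks with a cycle}
On a cycle, two neighbors can leave an agent and so unlock its children. We exploit this with rechargeable subtrees. A \emph{follower} is a best-responding leaf with $\phi(k)=k-2$. It copies its neighbor and earns at most $-1$.

Let $K=34$ and $F=(K+1)(K+2)$. A \emph{battery} is the following tree, attached by its root to an agent called the \emph{host}. The root is an inclusive imitator with $\phi(k)=(k-F)/(K+2)$. Its children are $2F$ followers and $K$ \emph{cells}. Cell $i\in\{1,\ldots,K\}$ is an inclusive imitator with $K+2$ followers and
\[
\phi^{s_i}(k)=\frac{i(k-1)}{K+1},\qquad \phi^{\os_i}(k)=k-K-3,
\]
where $s_i=\A$ for odd $i$ and $s_i=\B$ for even $i$. Cell $i$ is \emph{loaded} if it plays $s_i$ and its followers play $\os_i$. The battery is \emph{charged} if all cells are loaded and exactly $F$ followers of the root play $\A$.

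\begin{lemma}\label{lem_battery}
The following can be achieved by activating only agents of the battery.
\begin{enumerate}[label=(\roman*),nosep]
\item The root of a charged battery can make $K-1$ \emph{free} switches, each at any moment when the host disagrees with it or earns at most $0$.
\item In any state of the battery, the root can make a \emph{forced} switch when the host disagrees with it and earns at least $K+2$. Three consecutive forced switches suffice to charge the battery.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Use the cells in increasing order, starting with the first whose strategy differs from that of the root. To use cell $i$, activate its followers and then the root. Cell $i$ disagrees with the root and earns $i$. The root earns less than $1$, a loaded cell at most $0$, and a used cell $i'<i$ at most $i'(K+2)/(K+1)<i$. So the root switches.

(ii) All agents of the battery earn less than $K+2$, so the root switches. Let three such switches be to $s$, $\os$ and $s$. When all its followers agree with it, the root earns at least $K+1$, which is more than any cell earns.

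After the first switch, activate the followers of the root, then the cells, and then their followers. All of them now play $s$. After the second switch, activate the followers of the root, then the cells, and then the followers of the cells with $s_i=s$. The cells with $s_i=\os$ are now loaded. After the third switch, activate $F$ followers of the root, which then earns at least $0$. The cells with $s_i=s$ earn $-1$, so they copy the root when activated and become loaded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_cycle}]
First let the graph be a ring. Make every ring agent the host of three batteries and a best-responder with $\phi(k)=(K+2)(k-3)$. Call the number of its five neighbors that agree with a host its \emph{support}. A host switches when its support is at most $2$. By Lemma~\ref{lem_battery}, a root can use a free switch to join its host at any time, or to leave it when the support is at most $3$. A root can be forced to join its host when the support is $4$. Call a host \emph{ready} if its three roots disagree with it. Initially, all hosts are ready and all batteries are charged. We use two operations.

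\emph{Flipping a ready host.} Suppose that $a\in\{0,1,2\}$ ring neighbors agree with the host. Let $2-a$ roots join it, so that its support is $2$, and activate it. It switches, and its support becomes $3$. Let the other $1+a$ roots leave it. The host is ready again, and each of its batteries has spent one free switch.

\emph{Recharging the battery with root $j$ and host $h$, when all hosts are ready.} Flip the ring neighbors of $h$ where necessary so that both agree with $h$, and let the other two roots join $h$. The support of $h$ is now $4$. Consider the following steps.
\begin{enumerate}[nosep]
\item Force $j$ to join $h$, and perform the corresponding activations in Lemma~\ref{lem_battery}(ii). Flip both ring neighbors, which lowers the support to $3$. Let the other two roots leave $h$, which lowers it to $1$.
\item Activate $h$. It switches, its support becomes $4$, and $j$ disagrees with it.
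\end{enumerate}
Perform steps $1,2,1,2,1$. The battery is now charged. Let $j$ leave $h$ by a free switch, so that all hosts are ready again. Every other battery of $h$ or of its two ring neighbors has spent at most four free switches.

Recharge all batteries in a fixed cyclic order forever. Between two of its charges, a battery spends at most $1+8\cdot4=K-1$ free switches, so the process never stops. All hosts, roots and cells switch infinitely often. Each follower agrees with its neighbor infinitely often, and additional activations at those times have no effect. Hence, the sequence can be made persistent.

For a general graph, apply the construction to a shortest cycle, which has no chords. Attach one leaf to every node of the graph outside this cycle. Let these nodes and leaves be $\A$-playing best-responders with $\phi_i^\A(k)=d_ik$ and $\phi_i^\B(k)=k$, so that they are always satisfied. If a host has $\nu$ neighbors among them, attach to it $\nu$ followers that play $\B$ and are activated only when the host plays $\B$, and give it $\phi(k)=(K+2)(k-\nu-3)$. The hosts then earn and behave as before.
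\end{proof}

\subsection{Registers}
We turn to Theorem~\ref{th_hard}. The population will consist of an imitator $w$, called the \emph{center}, $m\geq3$ trees attached to $w$, called \emph{registers}, and a \emph{clock}. The center has at most $m+4$ neighbors and $\phi_w(k)=k-1$. So $u_w$ is an integer not exceeding $m+3$. The idea is that the center can keep switching only if the roots of all registers follow it each time, in a threshold cascade of the kind introduced in \cite{granovetter}. Each register carries one bit from one cascade to the next. Unless stated otherwise, each imitator may be of either kind.

An \emph{$s$-anchor with levels $(p,q)$}, where $p<q$, is a best-responding leaf with
\[
\phi^s(0)=\phi^{\os}(0)=p,\qquad \phi^s(1)=q,\qquad \phi^{\os}(1)=20m .
\]
The value $20m$ will be the largest utility in the population.

\begin{lemma}\label{lem_anchor}
In a persistent fluctuation, the best-responding leaves of a frozen agent always agree with it, and every $s$-anchor of a mobile imitator always plays $s$.
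\end{lemma}
\begin{proof}
The first claim holds because each leaf is activated and copies its neighbor. If an $s$-anchor of a mobile imitator ever plays $\os$, then it is frozen at $\os$ or switches to $\os$. In both cases, the two agents play $\os$ together at some time. The anchor then earns $20m$, and neither agent switches again, a contradiction.
\end{proof}

\begin{definition}[Register]
A \emph{register of type $s$} with parameters $\gamma,\alpha,\beta\in\{0,\ldots,m-1\}$, where $\alpha\leq\beta$, consists of two imitators, the \emph{root} $c$ and the \emph{latch} $g$, and their leaves.
\begin{itemize}[nosep]
\item The root is adjacent to $w$, to $g$, to two followers, to an $\os$-anchor with levels $(-1,\gamma-\frac12)$ and to an $s$-anchor with levels $(-1,\alpha-\frac12)$. It has
\[
\phi_c^{\os}(k)=\gamma+(k-2)/4,\qquad \phi_c^s(k)=m(k-4)-1 .
\]
\item The latch is adjacent to $c$ and to an $s$-anchor with levels $(\gamma+0.3,\gamma+0.4)$. It has
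\[
\phi_g^{\os}(k)=\gamma+(m+3)(k-1),\qquad \phi_g^s(k)=\beta+(\beta+1)(k-2).
\]
\end{itemize}
\end{definition}

A switch of the root to $s$ is a \emph{write}, and a switch to $\os$ is a \emph{read}. The switch is \emph{late} if the root leaves the latch, and \emph{early} otherwise. The register is designed to have the thresholds
\begin{equation}\label{eq_thresholds}
\begin{array}{c|cc}
 & \text{early} & \text{late}\\\hline
\text{write} & u_w\geq\gamma & u_w>\gamma\\
\text{read} & u_w\geq\alpha & u_w>\beta
\end{array}
\end{equation}

\begin{lemma}\label{lem_register}
In a persistent fluctuation, every switch of a root has model $w$ and satisfies \eqref{eq_thresholds}, and the read that follows an early write is late. If $w$ is frozen, then so are all agents of the register.
\end{lemma}
\begin{proof}
Let $c$ be mobile. By Lemma~\ref{lem_anchor}, its anchors play their designated strategies. So does the anchor of $g$, unless it and $g$ are both frozen at $\os$. In that case $g$ earns at least $m+3$ whenever $c$ plays $\os$, so $c$ never writes, a contradiction. Hence, $g$ earns $\gamma$ when $g$ and $c$ both play $\os$, earns $\beta$ when both play $s$, and earns at most $-1$ otherwise.

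Thus, every neighbor other than $w$ that disagrees with $c$ earns at most $-1$. The agreeing anchor earns $\gamma-\frac12$ at a write and $\alpha-\frac12$ at a read. So the model is $w$, and \eqref{eq_thresholds} follows from \eqref{eq_im}. After an early write, $g$ and both its neighbors play $s$, so $g$ plays $s$ until the next read.

If $w$ is frozen, then so are $c$ and its leaves. If $g$ were mobile, its anchor would be frozen by Lemma~\ref{lem_anchor}, contradicting Lemma~\ref{lem_undo}. So $g$ and its anchor are frozen too.
\end{proof}

Conversely, the activation sequence can choose which of the two switches is early. Call a register of type $s$ \emph{blank} if its root and $w$ play $\os$, its followers play $s$, and its anchors play their designated strategies.

\begin{lemma}\label{lem_operate}
By activating its latch and followers, a blank register can be \emph{cleared}, so that its next write is early and the subsequent read late, or \emph{set}, so that the write is late and the read early. In both cases, the root makes these switches whenever it is activated while it disagrees with $w$ and \eqref{eq_thresholds} holds. If the followers are activated after the write, the register is blank after the read.
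\end{lemma}
\begin{proof}
Activate $g$. If it plays $\os$, it earns $\gamma$, the root earns $\gamma+\frac14$, and its anchor earns $\gamma+0.3$, so it adopts $s$. If it plays $s$, it does not switch, because the root earns $\gamma$ and its anchor $\gamma+0.4$. The register is now cleared. To set it, activate the followers as well, so that the root earns $\gamma+\frac12$, and then $g$, which earns $-1$ and adopts $\os$.

When $w$ plays $s$, the root earns $\gamma-\frac14$ in a cleared register and $\gamma+\frac12$ in a set one. At the read, it earns at most $-1$. Together with the utilities found in the proof of Lemma~\ref{lem_register}, this shows that under \eqref{eq_thresholds} the center earns more than the root and all neighbors that agree with the root. The last claim is immediate.
\end{proof}

\subsection{Clocks}
An \emph{$s$-phase} is the interval between a switch of $w$ to $s$ and its next switch. A phase is \emph{complete} if every root switches exactly once in it, joining $w$, and at each of these switches $u_w$ equals the number of roots that have already joined. We give one clock for each case of Theorem~\ref{th_hard}. Let $W=2m$, which is more than any root can earn.

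\emph{Clock (a).} The center is adjacent to an $\A$-anchor and a $\B$-anchor, both with levels $(-1,W)$, and to two \emph{exclusive} imitators $e_\A$ and $e_\B$. Agent $e_s$ has two followers, an $\os$-anchor with levels $(\frac32,m-\frac12)$, and
\[
\phi^s(k)=2W(k-1),\qquad \phi^{\os}(k)=k-5 .
\]
With this clock, the network is a tree of radius three.

\emph{Clock (b).} The center is adjacent to a $\B$-anchor with levels $(W,W+1)$ and to two imitators $z$ and $h$.
\begin{itemize}[nosep]
\item Agent $z$ has $\phi(k)=k-6$, an $\A$-anchor and a $\B$-anchor, both with levels $(-1,m-\frac12)$.
\item Agent $h$ has $\phi(k)=2W(k-2)$ and a best-responding leaf $h'$ with $\phi(k)=5W+k$.
\item Two best-responders $b$ and $b'$ are each adjacent to $z$ and $h$. They have $\phi^\A(k)=k-5$ and $\phi^\B(k)=2k-5$, so they copy $z$ as long as $h$ plays $\A$.
\end{itemize}
With this clock, deleting the edges $bh$ and $b'h$ leaves a tree.

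\begin{lemma}\label{lem_clock}
With either clock, the center is mobile in every persistent fluctuation, and all phases are complete.
\end{lemma}
\begin{proof}
Recall from Lemma~\ref{lem_register} that roots never leave $w$.

\emph{Clock (a).} If $e_s$ is mobile, its anchor plays $\os$ by Lemma~\ref{lem_anchor}. Therefore,
\begin{equation}\label{eq_trigger}
\begin{aligned}
&e_s\text{ adopts } s \text{ only if } w \text{ plays } s \text{ and } u_w\geq m;\\
&e_s\text{ abandons } s \text{ while } w \text{ plays } s \text{ only if } u_w\leq1 .
\end{aligned}
\end{equation}
Suppose that $w$ is frozen at $s$. Then the registers and the anchors of $w$ are frozen, and so is $e_{\os}$ by \eqref{eq_trigger}. Hence $u_w$ varies by at most one, and $e_s$ is frozen by \eqref{eq_trigger}. The remaining leaves are frozen as well, a contradiction. So $w$ is mobile, and exactly one of its anchors agrees with it at any time.

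The center adopts $s$ only with a model that earns more than $W$. This must be $e_s$, playing $s$ together with at least two of its leaves. If $e_s$ kept $s$ during the ensuing $s$-phase, it would earn at least $4W$ throughout. No neighbor that disagrees with $w$ earns more than $4W$, so the phase would never end. Thus, $e_s$ abandons $s$ in every $s$-phase.

On the other hand, $e_s$ plays $s$ at the end of every $\os$-phase, and hence throughout it by \eqref{eq_trigger}. So during an $s$-phase, $e_{\os}$ always disagrees with $w$, whereas $e_s$ leaves $w$ and later rejoins it. By \eqref{eq_trigger}, no root agrees with $w$ when $e_s$ leaves, and all roots do when it next joins. In between, $u_w$ is the number of agreeing roots. So the phase is complete.

\emph{Clock (b).} Agents $h$ and $h'$ copy each other, so they are frozen and agree. If $z$ is mobile, then its agreeing anchor earns $m-\frac12$, while its disagreeing neighbors other than $w$ earn at most $-1$. So $z$ switches only by joining $w$ when $u_w\geq m$. If $w$ were frozen, then $z$, $b$, $b'$, the registers and all leaves would be frozen. So $w$ is mobile, and its anchor plays $\B$.

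The center adopts $\A$ only with a model that earns more than $W+1$. This requires $h$, $h'$, $b$ and $b'$ to play $\A$. The center adopts $\B$ only if $u_h<W$, which then requires $b$ and $b'$ to play $\B$. So in every $s$-phase, $b$ switches from $s$ to $\os$, at a time when $z$ plays $\os$. Since $z$ never leaves $w$, it disagrees with $w$ at the start of every phase. Therefore, it joins $w$ in every phase. Until it does, $u_w$ is the number of agreeing roots, and when it does, all roots agree with $w$. As this also holds for the preceding phase, no root agrees with $w$ at the start. So the phase is complete.
\end{proof}

Conversely, both clocks can be run as long as the roots follow the center. Consider the start of an $s$-phase at which all roots play $\os$ and all anchors play their designated strategies.

\emph{Running clock (a).} At the start, $e_s$ plays $s$, $e_{\os}$ plays $\os$, and their four followers play $s$. As $u_w=1$, activating $e_s$ and then its followers turns them to $\os$. Now $u_w$ is the number of agreeing roots. Once all roots have joined, activate $e_s$, which rejoins $w$ and earns $0$. Then activate the followers of $e_{\os}$, so that $e_{\os}$ earns $2W$, and finally $w$, which switches.

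\emph{Running clock (b).} At the start, $h$ and $h'$ play $\A$, $z$ plays $\os$, and $b$ and $b'$ play $s$. Activate $b$ and $b'$, which adopt $\os$. The utility $u_w$ is the number of agreeing roots. Once all roots have joined, activate $z$, which joins $w$, and then $w$. If $s=\B$, the center copies $h$, which earns $2W$. If $s=\A$, it copies its anchor, which earns $W$, while $u_h=0$ and $u_w=m+1<W$.

In both cases, the clock ends in its starting configuration for the $\os$-phase.

\subsection{PSPACE-completeness}
We reduce from \emph{periodic satisfiability}. An instance is a formula $\Phi(v,v')$ in conjunctive normal form, where $v$ and $v'$ are tuples of Boolean variables of the same length. It is PSPACE-complete to decide whether there is an infinite sequence of assignments $v^0,v^1,\ldots$ such that $\Phi(v^t,v^{t+1})$ holds for all $t$ \cite{orlin}, \cite[Chapter 19]{papadimitriou}. One-sided and two-sided sequences give the same problem, since some assignment repeats. We assume that no clause is empty and, by adding clauses $v_i\vee\neg v_i$, that every literal occurs unprimed.

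For every literal $\ell$ over $v$, take registers $r_\ell^1$ and $r_\ell^3$ of type $\A$ and $r_\ell^2$ of type $\B$. For every occurrence $o$ of a literal in $\Phi$, take a register $r_o$ of type $\B$. Let $m$ be the total number of registers. We define the following sets of registers, called \emph{tests}.
\begin{itemize}[nosep]
\item The \emph{$\A$-tests} are $\{r_\ell^1,r_{\neg\ell}^1\}$ for each variable, $\{r_\ell^2,r_\ell^3\}$ for each literal, and $\{r_o: o\in C\}$ for each clause $C$.
\item The \emph{$\B$-tests} are $\{r_\ell^1,r_\ell^2\}$ for each literal, $\{r_\ell^1,r_o\}$ for each primed occurrence $o$ of $\ell$, and $\{r_\ell^3,r_o\}$ for each unprimed occurrence $o$ of $\ell$.
\end{itemize}
Every register lies in some $\A$-test and some $\B$-test, and a register of type $s$ lies in exactly one $s$-test. The $\A$-tests are disjoint, and every $\B$-test contains one register of each type. So, for each $s$, the $s$-tests can be listed as $D_1,D_2,\ldots$ in such a way that those containing a given register are consecutive.

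Let $\theta_j$ be the number of registers whose last $s$-test precedes $D_j$. Every $s$-test has a member that lies in no other $s$-test, so $0=\theta_1<\theta_2<\cdots<m$. Consider a register whose $s$-tests are $D_i,\ldots,D_j$. If its type is $s$, then $i=j$, and we let $\gamma=\theta_j$. Otherwise, we let $\alpha=\theta_i$ and $\beta=\theta_j$. In both cases, \eqref{eq_thresholds} says that in an $s$-phase,
\begin{equation}\label{eq_cascade}
\text{an early switch needs } u_w\geq\theta_i,\qquad\text{and a late switch needs } u_w>\theta_j .
\end{equation}
This specifies the population. It can be built in polynomial time, and all its agents satisfy \eqref{eq_phi}.

\begin{lemma}\label{lem_tests}
Mark every register as early or late. The roots can be ordered so that each satisfies \eqref{eq_cascade}, with $u_w$ equal to the number of preceding roots, if and only if every $s$-test contains an early register.
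\end{lemma}
\begin{proof}
Consider such an order and a test $D_l$. Among the first $\theta_l+1$ registers, one has tests $D_i,\ldots,D_j$ with $j\geq l$. It switches at $u_w\leq\theta_l\leq\theta_j$. So it is early and $\theta_i\leq\theta_l$. Hence $i\leq l\leq j$, and it belongs to $D_l$.

For the converse, suppose inductively that the $\theta_l$ registers whose last test precedes $D_l$ have switched. An early member of $D_l$ can then switch, if it has not done so already. This gives $u_w>\theta_l$, so all registers whose last test is $D_l$ can switch.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_hard}]
Membership in PSPACE is Lemma~\ref{lem_pspace}. Since PSPACE is closed under complement, it suffices to prove the following two statements for each clock.

\emph{Statement 1. If the population fails to equilibrate from some state under some persistent sequence, then $\Phi$ has a satisfying sequence.}
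Take a persistent fluctuation, and denote consecutive phases by $\A_0,\B_0,\A_1,\B_1,\ldots$. By Lemmas~\ref{lem_register}, \ref{lem_clock} and \ref{lem_tests}, in every $s$-phase each $s$-test has an early member, and an early read is always preceded by a late write. In particular, at most one of $r_\ell^1$ and $r_{\neg\ell}^1$ is late in $\A_t$. So there is an assignment $v^t$ that makes $\ell$ true whenever $r_\ell^1$ is late in $\A_t$.

Fix a clause and $t\geq0$. For some occurrence $o$ of a literal $\ell$ in this clause, $r_o$ is early in $\A_{t+2}$, and hence late in $\B_{t+1}$. If $o$ is primed, then $r_\ell^1$ is early in $\B_{t+1}$ and late in $\A_{t+1}$, so $\ell$ holds in $v^{t+1}$. If $o$ is unprimed, then $r_\ell^3$ is early in $\B_{t+1}$ and late in $\A_{t+1}$. Then $r_\ell^2$ is early in $\A_{t+1}$ and late in $\B_t$, and $r_\ell^1$ is early in $\B_t$ and late in $\A_t$. So $\ell$ holds in $v^t$. Thus, $\Phi(v^t,v^{t+1})$ is true.

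\emph{Statement 2. There is a state $x^*$, computable in polynomial time, such that if $\Phi$ has a satisfying sequence, then the population fails to equilibrate from $x^*$ under some persistent sequence.}
In $x^*$, the center and all roots play $\B$, and the clock is as in its run just after all roots have joined in a $\B$-phase. All anchors play their designated strategies, all latches play $\A$, and the followers in a register of type $s$ play $s$. So the registers of type $\A$ are blank, and those of type $\B$ are as if they had been set and then written.

Take a satisfying sequence and discard its first term, so that $v^0$ also has a valid predecessor. Run the clock through phases $\A_0,\B_0,\A_1,\ldots$. Before each switch of $w$ to $s$, set or clear the blank registers of type $s$ by Lemma~\ref{lem_operate}, as follows. Before phase $\A_t$, set $r_\ell^1$ exactly when $\ell$ holds in $v^t$. Set any other register exactly when the other member of its $s$-test is currently set.

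A set register reads early and a cleared register writes early, so every test that does not come from a clause has an early member. In phase $\A_t$, the register $r_o$ of an occurrence of $\ell$ is early if $o$ is primed and $\ell$ holds in $v^{t-1}$, or if $o$ is unprimed and $\ell$ holds in $v^{t-2}$. Here all literals count as true at negative times. So the clause tests have early members too. By Lemmas~\ref{lem_operate} and \ref{lem_tests}, all roots can join $w$ in every phase, and the center switches infinitely often.

Agents $h$ and $h'$ of clock (b) are always satisfied. Every anchor is satisfied at some time in each pair of phases, and we activate it only then. All other agents are activated in each pair of phases. So the sequence can be made persistent.

Only $e_\A$ and $e_\B$ were required to be exclusive. Hence, clock (a) proves case (a) and clock (b) proves case (b), with or without the prescribed initial state $x^*$.
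\end{proof}

\begin{remark}
With clock (a), all best-responders are leaves, and a leaf behaves in the same way if it is an exclusive imitator. So \textsc{Equilibration} is PSPACE-complete even for trees of exclusive imitators alone. In case (b), the mixture of the two update rules is essential, because populations of best-responders alone or of inclusive imitators alone always equilibrate \cite{pnas,lower}.
\end{remark}

\section{Conclusion}
For two-strategy games with heterogeneous opponent-coordination payoffs, best-responders and self-comparing imitators equilibrate on every tree under every persistent activation sequence. The guarantee needs both acyclicity and self-comparison. One additional edge can sustain fluctuations, and two additional edges, or two imitators who ignore their own utilities, make equilibration PSPACE-complete to decide. We do not know the complexity for inclusive imitators on networks with exactly one cycle, nor whether the hardness on trees persists with bounded degrees or with a payoff matrix common to all agents.

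\section*{Appendix}
\begin{lemma}\label{lem_undo}
In a fluctuation, every mobile agent has another mobile agent within distance two.
\end{lemma}
\begin{proof}
Let agent $i$ switch to $s$, and suppose that all other agents within distance two are frozen. If $i$ is a best-responder, it never switches back by \eqref{eq_br}. If it is an imitator, the switch raises the utility of its model and lowers the utilities of its $\os$-playing neighbors. These utilities then stay constant while $i$ plays $s$. So the model keeps earning more than every $\os$-playing neighbor, and $i$ never switches back by \eqref{eq_im}. Both cases contradict periodicity.
\end{proof}

\begin{lemma}\label{lem_pspace}
\textsc{Equilibration} is in PSPACE, with or without a prescribed initial state.
\end{lemma}
\begin{proof}
Equilibration fails exactly when there are a state, reachable from the initial state if one is prescribed, and a finite activation sequence that returns to this state, activates every agent and causes a switch. These can be guessed step by step while storing two states, the set of activated agents and one bit. The claim follows because nondeterministic polynomial space equals PSPACE \cite{savitch}.
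\end{proof}

\begin{thebibliography}{99}
\bibitem{survey} J.~Riehl, P.~Ramazi and M.~Cao, ``A survey on the analysis and control of evolutionary matrix games,'' \emph{Annual Reviews in Control}, vol.~45, pp.~87--106, 2018.

\bibitem{pnas} P.~Ramazi, J.~Riehl and M.~Cao, ``Networks of conforming or nonconforming individuals tend to reach satisfactory decisions,'' \emph{Proceedings of the National Academy of Sciences}, vol.~113, no.~46, pp.~12985--12990, 2016.

\bibitem{lower} P.~Ramazi, J.~Riehl and M.~Cao, ``The lower convergence tendency of imitators compared to best responders,'' \emph{Automatica}, vol.~139, 110185, 2022.

\bibitem{le} H.~Le and P.~Ramazi, ``Heterogeneous mixed populations of best-responders and imitators: Equilibrium convergence and stability,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~8, pp.~3475--3488, 2021.

\bibitem{sakhaei} N.~Sakhaei, Z.~Maleki and P.~Ramazi, ``Equilibration analysis and control of coordinating decision-making populations,'' arXiv:2201.04185, 2022.

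\bibitem{source} N.~Hasheminejad and P.~Ramazi, ``Equilibration of coordinating imitation and best-response dynamics,'' arXiv:2306.03243, 2023.

\bibitem{jaggard} A.~D. Jaggard, N.~Lutz, M.~Schapira and R.~N. Wright, ``Dynamics at the boundary of game theory and distributed computing,'' arXiv:1509.02955, 2015.

\bibitem{chistikov} D.~Chistikov, G.~Lisowski, M.~Paterson and P.~Turrini, ``Convergence of opinion diffusion is PSPACE-complete,'' arXiv:1912.09864, 2019.

\bibitem{granovetter} M.~Granovetter, ``Threshold models of collective behavior,'' \emph{American Journal of Sociology}, vol.~83, no.~6, pp.~1420--1443, 1978.

\bibitem{orlin} J.~B. Orlin, ``The complexity of dynamic languages and dynamic optimization problems,'' in \emph{Proceedings of the 13th ACM Symposium on Theory of Computing}, pp.~218--227, 1981.

\bibitem{papadimitriou} C.~H. Papadimitriou, \emph{Computational Complexity}. Addison-Wesley, 1994.

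\bibitem{savitch} W.~J. Savitch, ``Relationships between nondeterministic and deterministic tape complexities,'' \emph{Journal of Computer and System Sciences}, vol.~4, no.~2, pp.~177--192, 1970.
\end{thebibliography}

\end{document}
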